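# How close to uniformly most powerful can a test be in nonregular models?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shimizu and Otsu constructed asymptotically uniformly most powerful tests for a scalar parameter that moves the support boundary monotonically. Under additional smoothness, moment and identification conditions, we determine how closely any test can follow the exact finite-sample power envelope in these models. At a fixed level, with discrete covariates and regular nuisance parameters, we find the limit of $\sqrt n$ times the smallest worst-case power loss. For two-sided testing, and for alternatives that shrink the support, the limit is the larger of two explicit terms, and their tests attain it with a maximum likelihood plug-in. For alternatives that enlarge the support, the limit is zero, and their test can be improved at order $n^{-1/2}$ unless the efficient score is degenerate. We also treat two-sided testing at levels $\alpha_n\to0$ with $\log(1/\alpha_n)=o(n)$, with no nuisance parameter and a nondegenerate score. There the worst-case loss can be made to vanish if and only if $\log(1/\alpha_n)/\sqrt n$ has no limit point in $(0,\infty)$, and we compute its limit in the critical range.

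## 1. Introduction

This paper studies the limits of optimal testing when the parameter of interest determines the support of the data, as it does in auction and search models. Shimizu and Otsu (2024), hereafter SO, showed that such models admit asymptotically uniformly most powerful (AUMP) tests, even against two-sided alternatives. Their tests use only the observation closest to the boundary, together with an estimate of the density there. The AUMP property does not say how much power is lost by ignoring the rest of the sample. In the auction example of Section 5, their test has power 0.35 where another test of the same size has power 0.72.

A natural measure of this loss is the *shortcoming* of a test, the largest gap between its power and the exact power envelope. In smooth regular one-sided problems, first-order efficient tests are typically efficient up to $o(n^{-1/2})$ (Pfanzagl, 1979; Bickel, Chibisov and van Zwet, 1981). For curved exponential families and vanishing levels, Kallenberg (1981) showed that the shortcoming of the locally most powerful test vanishes at rate $n^{-1}|\log\alpha_n|^{3/2}$. We ask how small the shortcoming can be made when the support depends on the parameter.

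We give three answers, all under Assumption 1 below.

1. At a fixed level, the smallest shortcoming is an explicit constant times $n^{-1/2}$, up to $o(n^{-1/2})$, for the two-sided problem and one of the one-sided problems. The constant is the larger of a term due to the score and a term due to estimating the boundary density. The tests of SO attain it when the nuisance parameter is estimated by maximum likelihood under the null.
2. In the other one-sided problem, shortcoming $o(n^{-1/2})$ is achievable. The test of SO does not achieve it unless the efficient score is degenerate.
3. For two-sided testing with no nuisance parameter, a nondegenerate score and levels that vanish subexponentially, uniform optimality is possible when $\log(1/\alpha_n)\ll\sqrt n$. It is impossible when $\log(1/\alpha_n)\asymp\sqrt n$. It is possible again, with a different test, when $\log(1/\alpha_n)\gg\sqrt n$.

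Section 2 gives the framework. Section 3 treats the case without nuisance parameters, and Section 4 the general case. Section 5 is a numerical illustration. All proofs are in the Appendix.

The closest paper is SO, which builds on the first-order theory of Hirano and Porter (2003); see also Chernozhukov and Hong (2004). Higher-order terms in truncated families have been studied for estimation. Akahira (1991) and Akahira and Takeuchi (1995) used most powerful tests to bound the concentration of median unbiased estimators beyond first order, so the presence of an $n^{-1/2}$ term in a power envelope is anticipated there. Korolev and Bening (2010) found a power loss of that order for the sign test in the Laplace model. To our knowledge, the sharp minimax bounds over all tests, the role of nuisance parameters in them, and the transition at $\log(1/\alpha_n)\asymp\sqrt n$ are new. Our lower bounds borrow the pairing argument of Ziv and Zakai (1969) and the majorization argument of Hardy, Littlewood and Pólya (1952).

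## 2. General framework and application

We observe an iid sample $V_i=(Y_i,X_i)$, $i\le n$, where $X$ takes finitely many values. With respect to the product $\mu$ of Lebesgue and counting measure, $V$ has density
$$f(v|\theta,\gamma)\,\mathbb I\{y\ge g(x,\theta)\}.\tag{1}$$
This is a joint density, so $\gamma\in\mathbb R^d$ may include the distribution of $X$. We normalize the null value of $\theta$ to $0$, an interior point of $\Theta=[\theta_L,\theta_U]$. The null hypotheses
$$H_0^-:\theta\le0,\qquad H_0^+:\theta\ge0,\qquad H_0:\theta=0$$
are tested against their complements in $\Theta$.

Let $\Gamma_0,\Gamma,\Gamma^*$ be compact convex sets with nonempty interiors, each contained in the interior of the next. We control the level on $\Gamma$, evaluate power on $\Gamma_0$, and estimate over $\Gamma^*$. The nesting excludes effects from the edge of the nuisance parameter space. The case $d=0$ is allowed.

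**Definition 1.** A possibly randomized test has *level $\alpha$* if its rejection probability is at most $\alpha$ at every null $\theta$ and every $\gamma\in\Gamma$. The *power envelope* $\pi_n^*(\theta,\gamma)$ is the supremum of $E_{\theta,\gamma}[\psi]$ over level $\alpha$ tests $\psi$. The *shortcoming* of $\psi$ is
$$\mathcal S_n(\psi)=\sup\{\pi_n^*(\theta,\gamma)-E_{\theta,\gamma}[\psi]:\ \theta\text{ an alternative},\ \gamma\in\Gamma_0\}.$$
Its infimum over level $\alpha$ tests is denoted by $R_n^-$, $R_n^+$ and $R_n$ for $H_0^-$, $H_0^+$ and $H_0$, respectively.

Minimizing $\mathcal S_n$ is Wald's criterion of stringency (see Lehmann and Romano, 2022). Write $\beta=(\theta,\gamma')'$ and $\ell=\log f$.

**Assumption 1.**

(i) $g(x,\cdot)$ is twice continuously differentiable with $\nabla_\theta g>0$ on $\Theta$. The sample space is $\mathcal V=\{(y,x):g(x,\theta_L)\le y<\bar y_x\}$, where $g(x,\theta_U)<\bar y_x\le\infty$.

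(ii) On $\mathcal V\times\Theta\times\Gamma^*$, $f$ is positive and four times continuously differentiable in $(y,\beta)$. The derivatives of $\ell$ in $\beta$ of orders one to four are bounded by a continuous $M(v)\ge1$ such that $\int M^k\sup_\beta f\,d\mu<\infty$ for every $k$.

(iii) On $\Gamma^*$, the map $\gamma\mapsto P_{0,\gamma}$ is injective and $J(\gamma)=E_{0,\gamma}[\nabla_\gamma\ell\,\nabla_\gamma\ell']$ is nonsingular.

We require more derivatives and moments than SO because we expand one order further. With all derivatives and expectations taken at $(0,\gamma)$, define
$$\lambda(\gamma)^{-1}=\sum_xf(g(x,0),x|0,\gamma)\nabla_\theta g(x,0),\qquad b(\gamma)=J^{-1}E[\nabla_\gamma\ell\,\nabla_\theta\ell].$$
The score $\nabla_\theta\ell$ has mean $1/\lambda$. The centered efficient score is
$$\tilde\ell(v,\gamma)=\nabla_\theta\ell-1/\lambda-b'\nabla_\gamma\ell,$$
and we denote its variance by $\sigma^2(\gamma)$. Our results depend on the model through two numbers:
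$$\kappa(\gamma)=\lambda\sigma,\qquad\nu(\gamma)=\{(\nabla\log\lambda)'J^{-1}\nabla\log\lambda\}^{1/2}.$$
Here $\kappa$ is a coefficient of variation of the score, and $\nu^2$ is the efficiency bound for estimating $\log\lambda$. If $d=0$, then $\nu=0$.

Continue $g(x,\cdot)$ linearly beyond $\theta_U$, let $T(v)$ solve $g(x,T)=y$, and put $W=n\min_iT(V_i)$. Let $\hat\gamma$ maximize $\sum_i\ell(V_i|0,\gamma)$ over $\Gamma^*$. Put $\hat\lambda=\lambda(\hat\gamma)$ and $a=\log(1/\alpha)$. With this plug-in, the tests of SO are
$$\phi_n^-=\mathbb I\{W>a\hat\lambda\},\qquad\phi_n^+=\mathbb I\{W<-\hat\lambda\log(1-\alpha)\},\qquad\phi_n=\phi_n^-+\mathbb I\{W<0\}.\tag{2}$$
We show that these have level $\alpha+o(n^{-1/2})$. Any such test has exact level $\alpha$ after multiplication by a constant $1-o(n^{-1/2})$, which changes its power uniformly by $o(n^{-1/2})$. At fixed $\alpha$, we therefore do not distinguish between the two versions.

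As an application, take the procurement auction of Hirano and Porter (2003) and SO. There are $m$ bidders whose costs are exponential with mean $s(x,\theta)$, and a bid equals the cost plus $s(x,\theta)/(m-1)$. Suppose that the law of $X$ is known, and that $s$ is positive and smooth with $\nabla_\theta s>0$. Then Assumption 1 holds. With $\varsigma=\nabla_\theta\log s(X,0)$ and an independent standard exponential variable $E_1$, the score is $\varsigma\{E_1-1+1/(m-1)\}$. Hence
$$\kappa^2=(m-1)^2+\{(m-1)^2+1\}\frac{\operatorname{Var}(\varsigma)}{(E\varsigma)^2}\ge(m-1)^2.\tag{3}$$

## 3. Benchmark case

Throughout this section, $d=0$.

### 3.1. Fixed level

Let $\Phi$ be the standard normal distribution function, and let $I(p)=\Phi'(\Phi^{-1}(p))$ with $I(1)=0$. Define
$$C_\alpha^-=\max_{\alpha\le p\le1}I(p)\log(p/\alpha),\qquad C_\alpha^+=I(\alpha)/e,\qquad C_\alpha=\max\{C_\alpha^-,C_\alpha^+\}.$$
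At $\alpha=0.05$, $C_\alpha^-\approx0.960$ and $C_\alpha^+\approx0.038$.

**Theorem 1.** Suppose that Assumption 1 holds with $d=0$, and fix $\alpha\in(0,1)$. Then
$$\sqrt nR_n^-\to C_\alpha^-\kappa,\qquad\sqrt nR_n\to C_\alpha\kappa,\qquad\sqrt nR_n^+\to0.$$
The tests $\phi_n^-$ and $\phi_n$ attain the first two limits, whereas $\sqrt n\,\mathcal S_n(\phi_n^+)\to C_\alpha^+\kappa$.

The asymmetry has a simple source. The limiting likelihood ratio is flat on the common support, so many tests tie against a given alternative. The score breaks these ties at order $n^{-1/2}$. For $H_0^+$, it breaks them in the same way for all alternatives. For $H_0^-$, having power near one at $n\theta=a\lambda$ forces a test to spend almost its whole level on $\{W\ge a\lambda\}$, and none is left for the score.

The rate cannot be improved at all null values unless there is no loss at all.

**Corollary 1.** In the setting of Theorem 1, the following are equivalent.

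(a) $R_n=o(n^{-1/2})$ for every null value in the interior of $\Theta$.

(b) The density has the form $f_1(v)f_2(\theta)\mathbb I\{y\ge g(x,\theta)\}$.

(c) A uniformly most powerful two-sided test exists for every $n$ and every interior null value.

This is a nonregular counterpart of Pfanzagl's (1968) characterization of exponential families.

### 3.2. Vanishing levels

The constant $C_\alpha$ grows like $\log(1/\alpha)$, which suggests that the AUMP property breaks down when $\log(1/\alpha_n)$ is of order $\sqrt n$. We now describe what happens at and beyond this scale.

Let $G_\tau(u)=\Phi(\Phi^{-1}(u)+\tau)$. For $0<\tau<\infty$, put $D_\tau(x)=1$ for $0<x\le1$, and
$$D_\tau(x)=\Phi(z+\tau)-\Phi(z)e^{-\tau z-\tau^2/2},\qquad z=\Phi^{-1}(1/x),\quad x>1.$$
Define $r(\tau)$ as the root $r\in(0,1)$ of
$$\int_0^\infty G_{-\tau}\big((D_\tau(x)-r)_+\big)\,dx=1.\tag{4}$$
The Appendix shows that there is exactly one root. Set $r(0)=r(\infty)=0$.

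At small levels the critical value in (2) needs exact calibration. Let $\bar F(t)=P_0\{T(V)\ge t\}$ and $\Xi=\bar F(W/n)^n/\alpha_n$. The version of $\phi_n$ with size exactly $\alpha_n$ is
$$\phi_n^e=\mathbb I\{W<0\text{ or }\Xi\le1\}.$$

**Theorem 2.** Suppose that Assumption 1 holds with $d=0$ and $\kappa>0$. Consider testing $H_0$ at levels $\alpha_n\to0$ such that $\log(1/\alpha_n)=o(n)$ and
$$\tau_n:=\kappa\log(1/\alpha_n)/\sqrt n\to\tau\in[0,\infty].$$
Then
$$R_n\to r(\tau)\qquad\text{and}\qquad\mathcal S_n(\phi_n^e)\to2\Phi(\tau/2)-1.$$
If convergence of $\tau_n$ is not assumed, then $R_n\to0$ if and only if $\tau_n$ has no limit point in $(0,\infty)$.

When $\tau=0$, the extreme observation carries the relevant information. When $\tau=\infty$, the shortcoming of $\phi_n^e$ tends to one, but a test based on a penalized likelihood ratio is uniformly optimal. In between, both sources of information matter, and no single test combines them optimally for all alternatives.

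## 4. General case

We return to a fixed $\alpha\in(0,1)$ and allow any $d\ge0$. For $h=n\theta$, define
$$\pi(h,\gamma)=\begin{cases}1-(1-\alpha)e^{h/\lambda},&h\le0,\\ \min\{\alpha e^{h/\lambda},1\},&h\ge0,\end{cases}\qquad\rho(h,\gamma)=\begin{cases}\sigma|h|e^{h/\lambda}I(\alpha),&h\le0,\\ \sigma hI(\pi(h,\gamma)),&h\ge0.\end{cases}$$
The function $\pi$ is the limiting envelope found by SO. It has a kink at $\bar h(\gamma)=a\lambda(\gamma)$. The suprema of $\rho$ over $h>0$ and $h<0$ are $C_\alpha^-\kappa$ and $C_\alpha^+\kappa$, respectively.

**Theorem 3.** Suppose that Assumption 1 holds. In each of the three problems, for every fixed alternative $h$ and every $\gamma\in\Gamma_0$,
$$\pi_n^*(h/n,\gamma)=\pi(h,\gamma)+n^{-1/2}\rho(h,\gamma)+o(n^{-1/2}).$$
The upper bound is uniform over bounded $h$ and $\gamma\in\Gamma_0$. For $H_0^-$ and $H_0$, we also have $\pi_n^*(\bar h(\gamma)/n,\gamma)=1-o(n^{-1/2})$ uniformly over $\Gamma_0$.

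### 4.1. One-sided tests

By the last statement, a test can aim at the kink for any one $\gamma$ at a cost of $o(n^{-1/2})$, while remaining valid on all of $\Gamma$. The next result shows that, when $\nu>0$, it cannot do so for all $\gamma$ at once.

**Theorem 4.** Under Assumption 1,
$$\lim_n\sqrt nR_n^-=\lim_n\sqrt n\,\mathcal S_n(\phi_n^-)=\max_{\gamma\in\Gamma_0}\max\Big\{C_\alpha^-\kappa(\gamma),\ \frac{\log(1/\alpha)}{\sqrt{2\pi}}\,\nu(\gamma)\Big\}.$$

The two terms do not add, because they arise at different alternatives. In the opposite direction there is no kink, and the test of SO can be improved.

**Theorem 5.** Under Assumption 1, $\sqrt nR_n^+\to0$, whereas $\sqrt n\,\mathcal S_n(\phi_n^+)\to C_\alpha^+\max_{\Gamma_0}\kappa$. There is a sequence of level $\alpha$ tests of $H_0^+$ whose power exceeds that of $\phi_n^+$ by $n^{-1/2}\rho(h,\gamma)+o(n^{-1/2})$ at every $h<0$ and $\gamma\in\Gamma_0$.

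The improved test, given in (11), rejects when $W<0$ and spends its level on small values of the estimated efficient score. It is randomized, and its two tuning constants vary slowly with $n$. We do not give rates for them.

### 4.2. Two-sided test

**Theorem 6.** Under Assumption 1,
$$\lim_n\sqrt nR_n=\lim_n\sqrt n\,\mathcal S_n(\phi_n)=\max_{\gamma\in\Gamma_0}\max\Big\{C_\alpha\kappa(\gamma),\ \frac{\log(1/\alpha)}{\sqrt{2\pi}}\,\nu(\gamma)\Big\}.$$

As in SO, the competing tests need not be unbiased, similar or invariant. Either term can determine the limit. The auction model has $\nu=0$ and $\kappa\ge m-1$. The exponential location model with unknown scale has $\kappa=0$ and $\nu=1$, so $\sqrt nR_n$ tends to about $1.195$ at the 5% level.

## 5. Numerical illustration

Consider the auction model with $m=5$, $n=20$ and no covariate. We test mean cost $s=1$ at level $0.05$, and evaluate power at $s_1=1+(\log5)/5\approx1.32$.

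The Neyman–Pearson test rejects when $\min_iY_i\ge s_1/4$ and $2\sum_i(Y_i-s_1/4)$ exceeds $45.62$, the upper quartile of $\chi^2_{40}$. Its size is $(1/5)(1/4)=0.05$, and its power is $P\{\chi^2_{40}>45.62/s_1\}\approx0.72$. The test $\phi_n$ also has size $0.05$, and its power is $4^{-1/s_1}\approx0.35$. The limiting envelope at this alternative is $0.25$.

For the simulation design of SO, (3) gives $\kappa\approx4.01$. Thus $\tau_n\approx2.7$ at $n=20$ and $\tau_n\approx1.9$ at $n=40$. At $\tau=2$, the limiting shortcoming of $\phi_n^e$ is $0.68$, while a coarse quadrature of (4) gives $r(2)\approx0.12$. These last two numbers are limits, and we do not claim that they are accurate at such small $n$.

## Appendix A. Mathematical appendix

**Notation.** $N$ is standard normal, and $c,C$ are positive constants that may change between lines. Outside the arguments of $f$ and $g$, the letters $x,y$ denote real variables. We prove uniform statements by considering arbitrary convergent subsequences of the parameters.

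For $t\in\Theta$, let $F(t,\beta)=\int\mathbb I\{T\ge t\}f(\cdot|\beta)\,d\mu$. This function is positive and twice continuously differentiable, and
$$-\partial_tF(t,\beta)=\sum_xf(g(x,t),x|\beta)\nabla_\theta g(x,t)\in[c,C].\tag{5}$$
Differentiating $F(\theta,\theta,\gamma)=1$ gives $E_{0,\gamma}\nabla_\theta\ell=1/\lambda$ and $E_{0,\gamma}\nabla_\gamma\ell=0$. For $h\le w\le n\theta_U$,
$$P_{h/n,\gamma}\{W\ge w\}=F(w/n,h/n,\gamma)^n\le e^{-c(w-h)},\tag{6}$$
and the density of $W$ on this range is at most $C$. Uniformly over bounded $h\le w$ and $\gamma\in\Gamma$, a Taylor expansion gives
$$P_{h/n,\gamma}\{W\ge w\}=e^{(h-w)/\lambda}+O(1/n),\tag{7}$$
and the density of $W$ is $\lambda^{-1}e^{(h-w)/\lambda}+O(1/n)$.

Let $Q_{t,\beta}$ be the law of an iid sample from $f(\cdot|\beta)\mathbb I\{T\ge t\}/F(t,\beta)$, and write $Q_{t,\beta}[\cdot]$ for its expectation. For $\theta\le t$, this is the law of the sample under $P_\beta$ given $W\ge nt$.

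Given $W=nt$, one observation with uniformly distributed index equals $(g(x,t),x)$, with probability proportional to the corresponding term of (5). The other $n-1$ observations are independent of it and are iid from the truncated density. We always use this version of the conditional law.

### A.1. Auxiliary lemmas

For fixed $t$, the family $Q_{t,\beta}$ is regular. Let $\Delta=(\Delta_\theta,\Delta_\gamma')'$ be $n^{-1/2}\sum_i\nabla_\beta\ell(V_i|\beta)$, centered under $Q_{t,\beta}$. Its moments of all orders are uniformly bounded.

**Lemma 1.** Uniformly over $t,\beta,\tilde\beta$ and statistics $|\psi|\le1$:

(a) $|Q_{t,\tilde\beta}[\psi]-Q_{t,\beta}[\psi]|\le C\sqrt n|\tilde\beta-\beta|$.

(b) $Q_{t,\tilde\beta}[\psi]-Q_{t,\beta}[\psi]=\sqrt n(\tilde\beta-\beta)'Q_{t,\beta}[\psi\Delta]+O(n|\tilde\beta-\beta|^2)$.

Suppose further that $t_n\to0$, $\beta_n\to(0,\gamma)$ and $\sqrt n(\tilde\beta_n-\beta_n)\to k$. Put $\omega^2=\operatorname{Var}_{0,\gamma}(k'\nabla_\beta\ell)$.

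(c) The largest power at level $u$ for testing $Q_{t_n,\beta_n}$ against $Q_{t_n,\tilde\beta_n}$ tends to $G_\omega(u)$, uniformly in $u\in[0,1]$. If $\omega>0$, rejecting for large $k'\Delta$ attains this limit. The same holds for the conditional laws given $W=nt_n$, provided $\theta_n,\tilde\theta_n\le t_n$.

*Proof.* Parametrize the segment from $\beta$ to $\tilde\beta$ by $[0,1]$, and let $S$ be the derivative of the sample log density along it. The first two derivatives of $Q[\psi]$ are $Q[\psi S]$ and $Q[\psi(S^2+\dot S)]$. Since $S$ is a centered iid sum, $Q[S^2]+Q[|\dot S|]\le Cn|\tilde\beta-\beta|^2$. This proves (a) and (b).

For (c), a third-order Taylor expansion and the information identity show that the log likelihood ratio is $k'\Delta-\omega^2/2+o_p(1)$. Lyapunov's theorem gives $k'\Delta\rightsquigarrow N(0,\omega^2)$. Given $W=nt_n$, the exceptional observation contributes $o(1)$. The claims follow from the Neyman–Pearson lemma and Le Cam's third lemma. Convergence is uniform in $u$ because the functions are monotone and the limit is continuous. ∎

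Part (a) and (6) have two consequences for $h<0$. First, if a test $\psi$ vanishes on $\{W<0\}$, then for all large $n$,
$$E_{h/n,\gamma}[\psi]\le e^{-c|h|}\big(E_{0,\gamma}[\psi]+C|h|/\sqrt n\big)\le\max\{\alpha,E_{0,\gamma}[\psi]\}.\tag{8}$$
So the level of such a test for $H_0^-$ need only be checked at $\theta=0$. Second, if $\psi=1$ on $\{W<0\}$, then
$$\pi_n^*(h/n,\gamma)-E_{h/n,\gamma}[\psi]\le e^{-c|h|}\big(|\alpha-E_{0,\gamma}[\psi]|+C|h|/\sqrt n\big),\tag{9}$$
with constants that do not depend on $\alpha$.

**Lemma 2.** Let $nt$ and $n\theta$ be bounded, and let $\gamma\in\Gamma$. Under $Q_{t,\theta,\gamma}$, or under $P_{\theta,\gamma}$ given $W=nt$, every moment of $U=\sqrt n(\hat\gamma-\gamma)$ is uniformly bounded, and uniformly
$$U=J(\gamma)^{-1}n^{-1/2}\sum_i\nabla_\gamma\ell(V_i|0,\gamma)+o_p(1).$$
In particular, $\sqrt n\log\{\hat\lambda/\lambda(\gamma_n)\}\rightsquigarrow N(0,\nu(\gamma)^2)$ along $\gamma_n\to\gamma$.

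*Proof.* By Assumption 1(iii) and compactness, the Kullback–Leibler divergence between $P_{0,\gamma}$ and $P_{0,\tilde\gamma}$ is at least $c|\tilde\gamma-\gamma|^2$. Put
$$Z(\tilde\gamma)=n^{-1}\sum_i\nabla_\gamma\ell(V_i|0,\tilde\gamma)-E_{0,\gamma}\nabla_\gamma\ell(V|0,\tilde\gamma).$$
The definition of $\hat\gamma$ gives $c|\hat\gamma-\gamma|^2\le|\hat\gamma-\gamma|\sup_{\Gamma^*}|Z|$.

The means of $Z$ and $\nabla Z$ are $O(1/n)$, and the exceptional observation lies in a compact set. The Marcinkiewicz–Zygmund inequality therefore bounds the $k$th moments of $Z$ and $\nabla Z$ by $C_kn^{-k/2}$ at each $\tilde\gamma$. Morrey's inequality on $\Gamma^*$, with $k>d$, gives the same bound for $\sup|Z|$. This proves the moment bounds.

Hence $\hat\gamma$ is interior with probability tending to one, and expanding the likelihood equation gives the representation. ∎

**Lemma 3.** Fix $a_*>0$. Let $\gamma_n\to\gamma$ in $\Gamma$, $h_n\to h\in\mathbb R$, and $\sqrt n\{h_n-a_*\lambda(\gamma_n)\}\to x_0\in[-\infty,\infty]$. Then
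$$\sqrt n\Big[P_{h_n/n,\gamma_n}\{W>a_*\hat\lambda\}-\min\{e^{h_n/\lambda(\gamma_n)-a_*},1\}\Big]\to-E\big(a_*\nu N-|x_0|/\lambda\big)_+.$$
The same holds with $\ge$ in place of $>$.

*Proof.* Put $w_n=a_*\lambda(\gamma_n)$, and let $p_n$ be the density of $W$. By (7), the left side equals, up to $o(1)$,
$$\int p_n\Big(w_n+\frac x{\sqrt n}\Big)\Big[P\Big\{\sqrt n(a_*\hat\lambda-w_n)<x\ \Big|\ W=w_n+\frac x{\sqrt n}\Big\}-\mathbb I\{x>0\}\Big]dx.$$
Only bounded values of $W$ contribute, because $\hat\lambda$ is bounded. By Lemma 2, the integrand is bounded in absolute value by $C/(1+x^2)$. Dominated convergence gives the limit
$$\lambda^{-1}e^{h/\lambda-a_*}\int_{x_0}^\infty\big[P\{a_*\lambda\nu N<x\}-\mathbb I\{x>0\}\big]dx.$$
The integrand is odd, so the limit is zero if $x_0$ is infinite. If $x_0$ is finite, then $h=a_*\lambda$ and the lower limit can be replaced by $|x_0|$, which gives the stated value. ∎

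Lemma 3 and (8) show that $\phi_n^-$ and $\phi_n$ have level $\alpha+o(n^{-1/2})$. The same is true of $\phi_n^+$. Indeed, its rejection probability is at most $\alpha+o(n^{-1/2})$ along $0\le h_n\to0$, has a limit below $\alpha$ along $h_n\to h>0$, and is zero for large $h$.

The last lemma provides tests based on the efficient score. Fix $\eta>0$, a sign $\pm$, a twice continuously differentiable $p:\Gamma^*\to(0,1)$, and a continuous function $A$ on $\Gamma$, extended continuously to $\Gamma^*$. Define
$$\Psi(x,\gamma)=\Phi\Big(\frac{\pm x+\Phi^{-1}(p(\gamma))\sqrt{\sigma^2(\gamma)+\eta^2}}\eta\Big),\qquad\hat S=n^{-1/2}\sum_i\tilde\ell(V_i,\hat\gamma).$$
Let $\chi_n$ be $\Psi(\hat S,\hat\gamma)-n^{-1/2}A(\hat\gamma)$, truncated to $[0,1]$. Put $\sigma_\eta=\sigma^2/\sqrt{\sigma^2+\eta^2}$, so that $0\le\sigma-\sigma_\eta\le\eta$.

**Lemma 4.** There is a continuous function $B$, not depending on $A$, such that uniformly over $\gamma\in\Gamma$, bounded $w\ge0$ and bounded $h$,
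$$Q_{w/n,h/n,\gamma}[\chi_n]=p(\gamma)+n^{-1/2}\{B(w,\gamma)-A(\gamma)\pm h\sigma_\eta(\gamma)I(p(\gamma))\}+o(n^{-1/2}).$$

*Proof.* Gaussian integration gives
$$E\Psi(\sigma N,\gamma)=p,\qquad E[\sigma N\Psi(\sigma N,\gamma)]=\pm\sigma_\eta I(p).$$
Also, $E_{0,\gamma}\tilde\ell=0$ and $E_{0,\gamma}[\tilde\ell\,\nabla_\gamma\ell]=0$ for all $\gamma$. Differentiating the first identity gives $E_{0,\gamma}\nabla_\gamma\tilde\ell=0$.

First take $h=0$, let $(w_n,\gamma_n)\to(w,\gamma)$, and write $Q=Q_{w_n/n,0,\gamma_n}$. Let $S^0$ be $n^{-1/2}\sum_i\tilde\ell(V_i,\gamma_n)$, centered under $Q$. For an intermediate point $\bar\gamma$,
$$\Upsilon:=\sqrt n(\hat S-S^0)=nQ[\tilde\ell(V_1,\gamma_n)]+U'\frac1{\sqrt n}\sum_i\nabla_\gamma\tilde\ell(V_i,\gamma_n)+\frac1{2n}\sum_iU'\nabla_{\gamma\gamma}\tilde\ell(V_i,\bar\gamma)U.$$
The first term tends to $-w\sum_x(\tilde\ell f)(g(x,0),x)\nabla_\theta g(x,0)$. The summands of the second term have mean $O(1/n)$. By Lemma 2, the central limit theorem and the law of large numbers, $(S^0,U,\Upsilon)$ has bounded moments and converges in law. Its limit law depends only on $(w,\gamma)$.

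Since $\Psi$ has bounded second derivatives,
$$Q[\Psi(\hat S,\hat\gamma)]=Q[\Psi(S^0,\gamma_n)]+n^{-1/2}Q[\Psi_x(S^0,\gamma_n)\Upsilon+\Psi_\gamma(S^0,\gamma_n)'U]+O(1/n).$$
The second expectation on the right converges by uniform integrability.

For the first expectation, let $\sigma_n^2=\sigma^2(\gamma_n)+O(1/n)$ and $\mu_{3,n}$ be the variance and third central moment of $\tilde\ell(V_1,\gamma_n)$ under $Q$. Apply Lindeberg's replacement argument to fourth order for $\Psi$, and then to third order for $\Psi_{xxx}$. This gives
$$Q[\Psi(S^0,\gamma_n)]=E\Psi(\sigma_nN,\gamma_n)+\frac{\mu_{3,n}}{6\sqrt n}E\Psi_{xxx}(\sigma_nN,\gamma_n)+O(1/n),$$
where the leading term is $p(\gamma_n)+O(1/n)$.

Thus $\sqrt n\{Q[\Psi(\hat S,\hat\gamma)]-p(\gamma_n)\}$ has the same limit $B(w,\gamma)$ along every sequence tending to $(w,\gamma)$. This implies that $B$ is continuous and that the convergence is locally uniform. The limit law of $\Psi(\hat S,\hat\gamma)$ is concentrated on $(0,1)$. Hence truncation occurs with probability $o(1)$, and it changes the test by $O(n^{-1/2})$ when it does. This proves the claim for $h=0$.

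For general $h$, Lemma 1(b) adds $n^{-1/2}hQ[\chi_n\Delta_\theta]+O(1/n)$. We have $\Delta_\theta=S^0+b'\Delta_\gamma$, and the two terms are asymptotically independent with mean zero. So $Q[\chi_n\Delta_\theta]\to\pm\sigma_\eta I(p)$. ∎

### A.2. Proof of Theorem 1 and Corollary 1

Theorem 1 is the case $d=0$ of Theorems 4–6.

Under (a), Theorem 1 gives $\kappa=0$ at every interior null value $\vartheta$. By continuity, $\nabla_\theta\ell(v|\vartheta)$ is then constant in $v$ on $\{T(v)\ge\vartheta\}$. Integrating over $\vartheta$ from $\theta_L$ to $\theta\le T(v)$ gives (b).

Under (b), each likelihood ratio is constant on the common support. Against a smaller $\theta$, the test $\phi_n^e$ has size $\alpha$ and rejects everywhere outside the null support. Against a larger $\theta$, it either has power one or spends its entire level inside the alternative's support. It is most powerful in each case, which gives (c). Finally, (c) implies $R_n=0$. ∎

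### A.3. Proof of Theorem 2

Put $a_n=\log(1/\alpha_n)$. Every test constructed below rejects when $W<0$. By (9), its loss over $\theta<0$ is at most $\alpha_n+C/\sqrt n$. It therefore suffices to consider $\theta>0$.

#### Step 1: Derive the envelope and the shortcoming of $\phi_n^e$

Under the null, $\Xi$ is uniform on $(0,1/\alpha_n)$. Index the alternatives by $y$, where $\theta_n(y)$ solves $\bar F(\theta)^n=\alpha_ny$. Under $\theta_n(y)$, we have $\Xi\le y$.

Suppose $y_n\to y\in(0,\infty)$, and write $\theta=\theta_n(y_n)$. Then $\theta\sim\lambda a_n/n\to0$ and $\sigma\sqrt n\theta\to\tau$. For $x\in(0,y)$ and $t=\theta_n(x)$, we have $n(t-\theta)\to\lambda\log(y/x)$. The density of $\Xi$ at $x$ is therefore
$$\alpha_n\frac{\partial_tF(t,\theta)F(t,\theta)^{n-1}}{\partial_tF(t,0)F(t,0)^{n-1}}=(1+o(1))\frac{F(t,\theta)^n}x\to\frac1y.$$
By Scheffé's lemma, $\Xi$ converges in total variation to the uniform law on $(0,y)$. So the power of $\phi_n^e$ tends to $\min\{1,1/y\}$. It is exactly one whenever $y_n\le1$.

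The envelope at $\theta$ is the largest power for testing $Q_{\theta,0}$ against $Q_{\theta,\theta}$ at level $\min\{1,1/y_n\}$. For $\tau<\infty$, Lemma 1(c) gives the limit $G_\tau(\min\{1,1/y\})$. If instead $y_n\to\infty$, then $\sqrt n\theta_n(y_n)$ is bounded, and the same lemma shows that the envelope tends to zero. Hence
$$\mathcal S_n(\phi_n^e)\to\sup_u\{G_\tau(u)-u\}=2\Phi(\tau/2)-1.$$
This also proves $R_n\to0$ when $\tau=0$.

For $\tau=\infty$, the means of $\nabla_\theta\ell(V_1|0)$ under $Q_{\theta,\theta}$ and $Q_{\theta,0}$ differ by $\theta(\sigma^2+o(1))$. Since $\sqrt n\theta\to\infty$, Chebyshev's inequality shows that the envelope tends to one for every fixed $y$. Letting $y\to\infty$ gives $\mathcal S_n(\phi_n^e)\to1$.

#### Step 2: Show the lower bound for $0<\tau<\infty$

Differentiation shows that $\int_0^yD_\tau=yG_\tau(\min\{1,1/y\})$. It also shows that $D_\tau$ decreases continuously from one to zero on $[1,\infty)$, since $dD_\tau/dz=\tau\Phi(z)e^{-\tau z-\tau^2/2}>0$.

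Let $\Lambda(r)$ be the left side of (4). It is finite, continuous and strictly decreasing on $(0,1]$, with $\Lambda(1)=0$ and $\Lambda(0+)>1$. So $r(\tau)$ is well defined.

Suppose that level $\alpha_n$ tests $\psi_n$ satisfy $\mathcal S_n(\psi_n)\le r\in(0,1)$ along a subsequence. Put $u_n(x)=E_0[\psi_n|\Xi=x]$ for $x<1/\alpha_n$, and $u_n(x)=0$ otherwise. Then $\int u_n\le1$. Let $q_n=G_\tau(u_n)$.

Apply Lemma 1(c) given $\Xi=x$, and integrate using Step 1. The power at $\theta_n(y)$ is at most $y^{-1}\int_0^yq_n+o(1)$. Therefore
$$\liminf_n\int_0^yq_n\ge\int_0^y(D_\tau-r)\qquad\text{for every }y>0.$$
For $s\in(0,1)$, take $y$ to be the right endpoint of $\{D_\tau>r+s\}$ if that set is nonempty. Whether or not it is empty, we obtain
$$\liminf_n\int_0^\infty(q_n-s)_+\ge\int_0^\infty(D_\tau-r-s)_+.$$
The function $G_{-\tau}$ is convex, and both it and its derivative vanish at zero. Hence $G_{-\tau}(q)=\int_0^1(q-s)_+G_{-\tau}''(s)\,ds$. By Tonelli's theorem and Fatou's lemma,
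$$1\ge\liminf_n\int_0^\infty G_{-\tau}(q_n)\ge\Lambda(r).$$
Thus $r\ge r(\tau)$.

#### Step 3: Show the upper bound for $0<\tau<\infty$

Take $r\in(r(\tau),1)$ and $\epsilon=1-\Lambda(r)>0$. Put $u(x)=1$ for $x\le\epsilon$, and $u(x)=G_{-\tau}((D_\tau(x)-r)_+)$ otherwise.

Reject if $W<0$. Otherwise, given $\Xi=x$, reject for large $\sum_i\nabla_\theta\ell(V_i|0)$ with conditional null probability $u(x)$. This test has level $\alpha_n$ because $\int u\le1$.

If $y_n\to y\in(0,\infty)$, Lemma 1(c) and Step 1 show that its power tends to
$$y^{-1}\int_0^yG_\tau(u)\ge y^{-1}\int_0^yD_\tau-r.$$
If $y_n\to0$, its power is eventually one. If $y_n\to\infty$, the envelope tends to zero. So $\limsup_nR_n\le r$.

#### Step 4: Construct an optimal test for $\tau=\infty$

Let $L(t)=\prod_if(V_i|t)/f(V_i|0)$ and $\hat T=W/n$. The function $\mathcal K(\theta)=E_\theta[\ell(V|\theta)-\ell(V|0)]$ is continuously differentiable, with $\mathcal K(0)=0$ and $\mathcal K'(0)=1/\lambda$. Let $\bar\theta_n\sim\lambda a_n/n$ solve $n\mathcal K(\bar\theta_n)=a_n$, and define
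$$\mathcal E=\frac{L(\hat T)\,\mathbb I\{0\le\hat T\le\theta_U\}}{1+n^2(\hat T-\bar\theta_n)^2}.$$
Integrate first over the $n-1$ observations that do not attain the minimum, using $F(t,t)=1$. By (5),
$$E_0[\mathcal E]\le C\int\frac{n\,dt}{1+n^2(t-\bar\theta_n)^2}=:C_1.$$
Reject if $W<0$, or $\Xi\le1/2$, or $\mathcal E\ge2C_1/\alpha_n$. By Markov's inequality this test has level $\alpha_n$. It has power one for $\theta\ge\theta_n(1/2)$.

Now take $0<\theta_n<\theta_n(1/2)$ and put $j_n=n(\theta_n-\bar\theta_n)$. Pass to a subsequence on which $j_n/(\lambda\tau_n)\to z\in[-\infty,\infty]$. Under $\theta_n$, Lyapunov's theorem gives
$$\log L(\theta_n)-a_n=(1+o(1))j_n/\lambda+\sigma\sqrt n\theta_nN_n,\qquad N_n\rightsquigarrow N(0,1).$$
Here $\sigma\sqrt n\theta_n\le(1+o(1))\tau_n$. If $z$ is finite, then $j_n=o(a_n)$, so $\sigma\sqrt n\theta_n\sim\tau_n$. In all cases it follows that
$$P_{\theta_n}\{\log L(\theta_n)>a_n+\zeta_n\}\to\Phi(z)\qquad\text{whenever }\zeta_n=o_p(\tau_n+|j_n|).\tag{10}$$

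By (6), $n(\hat T-\theta_n)=O_p(1)$. Hence $|\log L(\hat T)-\log L(\theta_n)|\le(\hat T-\theta_n)\sum_iM(V_i)=O_p(1)$, and
$$\log\mathcal E=\log L(\theta_n)-\log(1+j_n^2)+O_p(1).$$
Since $\tau_n\to\infty$, (10) shows that the power is at least $\Phi(z)-o(1)$. On the other hand, every level $\alpha_n$ test has power at most
$$e^{-\sqrt{\tau_n}}+P_{\theta_n}\{\log L(\theta_n)>a_n-\sqrt{\tau_n}\}\to\Phi(z).$$
Thus $R_n\to0$. The last statement of the theorem follows by passing to subsequences. ∎

### A.4. Proof of Theorem 3

#### Step 1: Show the upper bound

Let $(h_n,\gamma_n)\to(h,\gamma)$ with $\gamma_n\in\Gamma_0$, and let $\psi_n$ have level $\alpha$. Put $t=(h_n)_+/n$ and $\tilde\gamma_n=\gamma_n+h_nb(\gamma_n)/n$, which eventually lies in $\Gamma$. Write $Q_0=Q_{t,0,\tilde\gamma_n}$ and $Q_1=Q_{t,h_n/n,\gamma_n}$.

The level constraint at $(0,\tilde\gamma_n)$ and (7) give
$$Q_0[\psi_n]\le p_n+O(1/n),\qquad p_n=\min\{\alpha e^{(h_n)_+/\lambda(\gamma_n)},1\}\to p.$$
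Let $\xi=h_n(\Delta_\theta-b(\gamma_n)'\Delta_\gamma)$. Under $Q_0$, it is uniformly integrable and converges in law to $|h|\sigma N$. For any fixed $z$, we have $\psi_n\xi\le z\psi_n+(\xi-z)_+$. Lemma 1(b) therefore gives
$$Q_1[\psi_n]\le p_n+n^{-1/2}\{zp+E(|h|\sigma N-z)_+\}+o(n^{-1/2}).$$
The infimum over $z$ of the expression in braces is $|h|\sigma I(p)$.

If $h_n\ge0$, the power is $Q_1[\psi_n]$. If $h_n<0$, it is at most $1-P_{h_n/n,\gamma_n}\{W\ge0\}(1-Q_1[\psi_n])$. Together with (7), this proves the uniform upper bound.

#### Step 2: Attain the bound for $h<0$

Take $K$ so large that $p(\gamma)=\alpha/(1-e^{-K/\lambda(\gamma)})<1$ on $\Gamma^*$. Apply Lemma 4 with the minus sign and
$$A(\gamma)=\frac{B(0,\gamma)-e^{-K/\lambda}B(K,\gamma)}{1-e^{-K/\lambda}}.$$
Define
$$\psi_n^{K,\eta}=\mathbb I\{W<0\}+\mathbb I\{0\le W<K\}\chi_n.\tag{11}$$
For bounded $h\le K$ and $w=h_+$, (7) and Lemma 4 give, uniformly,
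$$\begin{aligned}Q_{w/n,h/n,\gamma}[\psi_n^{K,\eta}]&=Q_{w/n,h/n,\gamma}[\chi_n]-e^{(w-K)/\lambda}Q_{K/n,h/n,\gamma}[\chi_n]+O(1/n)\\&=(1-e^{(w-K)/\lambda})\Big\{p-\frac{A+h\sigma_\eta I(p)}{\sqrt n}\Big\}+\frac{B(w,\gamma)-e^{(w-K)/\lambda}B(K,\gamma)}{\sqrt n}+o(n^{-1/2}).\end{aligned}$$

For $0\le h\le K$, this is the rejection probability. Its leading term is at most $\alpha-ch$. The coefficient of $n^{-1/2}$ is continuous and vanishes at $h=0$. For $h>K$, the test never rejects. So it has level $\alpha+o(n^{-1/2})$ for $H_0^+$, and hence for $H_0$.

For bounded $h\le0$, the same display gives, uniformly,
$$E_{h/n,\gamma}[\psi_n^{K,\eta}]=\pi(h,\gamma)+n^{-1/2}|h|e^{h/\lambda}\sigma_\eta(1-e^{-K/\lambda})I(p)+o(n^{-1/2}).\tag{12}$$
As $K\to\infty$ and $\eta\to0$, the coefficient of $n^{-1/2}$ tends to $\rho(h,\gamma)$ uniformly.

#### Step 3: Attain the bound for $h>0$ away from the kink

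For $h>\bar h(\gamma)$, use $\phi_n^-$ and Lemma 3.

For $0<h<\bar h(\gamma)$, choose a twice continuously differentiable $p:\Gamma^*\to(0,1)$ with $p(\cdot)\le\alpha e^{h/\lambda(\cdot)}$ and equality at $\gamma$. Apply Lemma 4 with the plus sign and $A=B(h,\cdot)$. By (7) and (8), the test $\mathbb I\{W\ge h\}\chi_n$ has level $\alpha+o(n^{-1/2})$ for $H_0^-$. Its power at $(h/n,\gamma)$ is
$$p(\gamma)+n^{-1/2}h\sigma_\eta I(p(\gamma))+o(n^{-1/2}).$$
Let $\eta\to0$.

#### Step 4: Attain the bound at the kink

Let $\gamma_n\to\gamma$ in $\Gamma_0$, and write $\lambda_n=\lambda(\gamma_n)$ and $\nu=\nu(\gamma)$. If $\nu=0$, Lemma 3 shows that $\phi_n^-$ suffices. So suppose $\nu>0$.

For $k>0$, define
$$\Omega(x)=\min\{k^{-1}e^{kx-k^2/2},M_k\}+2(x-k)_+.$$
We can choose the constant $M_k$ so that $E\Omega(u+N)\ge u$ for all $u\ge0$. For $u\ge2k$, the second term suffices. For $u\le2k$, the first term without truncation has mean $e^{ku}/k\ge u+1/k$, and truncation at a large $M_k$ costs less than $1/k$ uniformly. Moreover,
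$$E\Omega(N)\le1/k+2E(N-k)_+\to0\qquad\text{as }k\to\infty.$$

Put $Z=\sqrt n\log(\hat\lambda/\lambda_n)/\nu$, and define
$$\psi_n=\mathbb I\{W\ge a\lambda_n,\ |\hat\gamma-\gamma_n|\le n^{-1/4}\}\exp\{-a\nu\,\Omega(Z)/\sqrt n\}.$$
By Lemma 2, its power at $(a\lambda_n/n,\gamma_n)$ is at least $1-n^{-1/2}a\nu E\Omega(N)-o(n^{-1/2})$.

To check the level, take a null sequence $(0,\tilde\gamma_n)$ with $\tilde\gamma_n\to\tilde\gamma$ in $\Gamma$. If $\tilde\gamma\ne\gamma$, the rejection probability tends to zero. Otherwise, put
$$u_n=\sqrt n\log\{\lambda(\tilde\gamma_n)/\lambda_n\}/\nu,\qquad\xi=Z-u_n.$$
Under $Q=Q_{a\lambda_n/n,0,\tilde\gamma_n}$, the variable $\xi$ has bounded moments and converges in law to $N$. Also, $|\xi|\le C\sqrt n$. By (7) and $e^{-x}\ge1-x$,
$$E_{0,\tilde\gamma_n}[\psi_n]\le\alpha Q\big[\exp\{a\nu(u_n-\Omega(u_n+\xi))/\sqrt n\}\big]+O(1/n).$$
After passing to a subsequence, there are three cases.

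- If $u_n\le0$, the expectation is at most one.
- If $u_n\to u\in[0,\infty)$, it equals $1+n^{-1/2}a\nu\{u-E\Omega(u+N)\}+o(n^{-1/2})\le1+o(n^{-1/2})$.
- If $u_n\to\infty$, then eventually $u_n-\Omega(u_n+\xi)\le2k-u_n-2\xi\le-1-2\xi$. The expectation is then at most $1-n^{-1/2}a\nu(1+o(1))$.

By (8), $\psi_n$ has level $\alpha+o(n^{-1/2})$ for $H_0^-$. Letting $k\to\infty$ completes the proof. ∎

### A.5. Proof of Theorems 4 and 6

#### Step 1: Bound the shortcoming of $\phi_n^-$ and $\phi_n$

Both tests have power one for $h>a\max_{\Gamma^*}\lambda$. Along $h_n\to-\infty$, the loss of $\phi_n$ is $o(n^{-1/2})$ by (9).

Along alternatives $(h_n,\gamma_n)\to(h,\gamma)$, Theorem 3, Lemma 3 and (7) bound the upper limit of $\sqrt n$ times the loss by
$$\rho(h,\gamma)+\mathbb I\{h=\bar h(\gamma)\}\,a\nu(\gamma)/\sqrt{2\pi}.$$
Since $\rho(\bar h(\gamma),\gamma)=0$, this is at most the stated constant.

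#### Step 2: Show that any competitor is close to a threshold test

Suppose that level $\alpha$ tests $\psi_n$ satisfy $\mathcal S_n(\psi_n)\le r/\sqrt n$ along a subsequence. For $\gamma\in\Gamma_0$, let $\phi^\gamma=\mathbb I\{W\ge\bar h(\gamma)\}$ and $t=\bar h(\gamma)/n$.

The last statement of Theorem 3 gives $Q_{t,t,\gamma}[1-\psi_n]\le(r+o(1))/\sqrt n$, uniformly over $\Gamma_0$. By Lemma 1(b) and the Cauchy–Schwarz inequality, $Q_{t,0,\gamma}[1-\psi_n]$ differs from this quantity by $O(n^{-3/4})$. Also, $E_{0,\gamma}[\phi^\gamma]=\alpha+O(1/n)$ by (7). Hence, uniformly over $\Gamma_0$,
$$E_{0,\gamma}|\psi_n-\phi^\gamma|=2E_{0,\gamma}[\phi^\gamma(1-\psi_n)]+E_{0,\gamma}[\psi_n-\phi^\gamma]\le\frac{2\alpha r+o(1)}{\sqrt n}.\tag{13}$$

#### Step 3: Derive the bound involving $\kappa$

Fix $\gamma\in\Gamma_0$ and an alternative $h<\bar h(\gamma)$, and now put $t=h_+/n$. Since $\phi^\gamma$ vanishes outside $\{W\ge h_+\}$, the level constraint gives $Q_{t,0,\gamma}[\psi_n-\phi^\gamma]\le C/n$. By Lemma 1(b), the Cauchy–Schwarz inequality and (13),
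$$Q_{t,h/n,\gamma}[\psi_n-\phi^\gamma]\le Cn^{-3/4}.$$
Therefore
$$E_{h/n,\gamma}[\psi_n]\le P_{h/n,\gamma}\{W<h_+\}+E_{h/n,\gamma}[\phi^\gamma]+Cn^{-3/4}=\pi(h,\gamma)+o(n^{-1/2}).$$
Theorem 3 now gives $r\ge\rho(h,\gamma)$. Taking the supremum over $h$ gives $r\ge C_\alpha^-\kappa(\gamma)$ for $H_0^-$, and $r\ge C_\alpha\kappa(\gamma)$ for $H_0$.

#### Step 4: Derive the bound involving $\nu$

Fix an interior point $\gamma$ of $\Gamma_0$ with $\nu>0$, and fix $K>0$. Let $k=J^{-1}\nabla\log\lambda/\nu$, so that $k'Jk=1$. For $|u|,|x|\le K$, put
$$\gamma_u=\gamma+uk/\sqrt n,\qquad w_x=\bar h(\gamma)(1+\nu x/\sqrt n).$$
Then $\bar h(\gamma_u)=w_u+O(1/n)$. Define
$$m_n(x,u)=E_{0,\gamma_u}\big[\,|\psi_n-\phi^{\gamma_u}|\ \big|\ W=w_x\big].$$
The density of $W$ at $w_x$ is $\alpha/\lambda+o(1)$, and $dw_x=a\lambda\nu\,dx/\sqrt n$. Thus (13) implies, uniformly in $|u|\le K$,
$$a\nu\int_{-K}^Km_n(x,u)\,dx\le2r+o(1).\tag{14}$$

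Fix $x$ and $0<z\le K-|x|$. Eventually $\bar h(\gamma_{x-z})<w_x<\bar h(\gamma_{x+z})$. So $m_n(x,x-z)+m_n(x,x+z)$ is the sum of the two error probabilities of $\psi_n$, viewed as a test between $\gamma_{x+z}$ and $\gamma_{x-z}$ given $W=w_x$. Lemma 1(c), with $\omega=2z$, gives
$$\liminf_n\{m_n(x,x-z)+m_n(x,x+z)\}\ge\inf_p\{p+1-G_{2z}(p)\}=2\Phi(-z).$$
Integrating (14) over $u$ and applying Fatou's lemma, we obtain
$$4Kr\ge a\nu\int_{-K}^K\int_0^{K-|x|}2\Phi(-z)\,dz\,dx.$$
Divide by $4K$ and let $K\to\infty$. Since $\int_0^\infty\Phi(-z)\,dz=1/\sqrt{2\pi}$, this gives $r\ge a\nu(\gamma)/\sqrt{2\pi}$. By continuity, the bound holds on all of $\Gamma_0$. The lower bounds of Steps 3 and 4 together match Step 1. ∎

### A.6. Proof of Theorem 5

For bounded $h\le0$, compare (12) with the uniform upper bound of Theorem 3. For $h\to-\infty$, use (9). Together these show that
$$\limsup_n\sqrt n\,\mathcal S_n(\psi_n^{K,\eta})\to0\qquad\text{as }K\to\infty,\ \eta\to0.$$
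Rescale each test to exact level $\alpha$, and let $K_n\to\infty$ and $\eta_n\to0$ slowly enough. The resulting sequence has shortcoming $o(n^{-1/2})$.

By Lemma 3, the power of $\phi_n^+$ is $\pi(h,\gamma)+o(n^{-1/2})$, uniformly over bounded $h\le0$ and $\gamma\in\Gamma_0$. The remaining claims follow from Theorem 3 and (9). ∎
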